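# INTEGER OPTIMA FOR MOST OBJECTIVE FUNCTIONS FROM COMPACT RELAXATIONS OF NESTED KNAPSACK SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nested Knapsack System models the deliveries and the shortages of a commodity over a planning horizon. Felici, Gentile and Rinaldi gave a linear relaxation with integer optimal solutions for the case where every delivery covers all the remaining demand. We allow arbitrary nonnegative integer coefficients. Given $K$ and $\varepsilon$, we construct an extended formulation that does not depend on the objective function and has size polynomial in the encoding length, $K$ and $1/\varepsilon$. It has the same optimal face as the convex hull whenever the solutions whose normalized cost is within a factor $1/(1-\varepsilon)$ of the optimum pass through at most $K$ supply levels. Hence, for any nonnegative shortage costs and independent delivery costs with bounded densities on $[-1,1]$, a linear program of polynomial size has only integer optimal solutions with high probability. The dependence on $K$ and on $1/\varepsilon$ cannot be subpolynomial.

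*Key words:* Mixed Integer Programming, Knapsack Polyhedra, Extended Formulations, Smoothed Analysis.

## 1. Introduction

Distribution models in Supply Chain Management contain a balance constraint for each base, commodity and day. Summing these constraints over time gives knapsack constraints whose supports form a chain. Such *Nested Knapsack Systems* are studied by Felici, Gentile and Rinaldi in [8]. Their main polyhedral result (Theorem 4.2 there) states that one inequality per row, together with the bounds, defines an integer polyhedron if every delivery covers the demand of the rest of the horizon. Under that hypothesis a second delivery is never needed.

For general coefficients no complete description of polynomial size exists, even with one row and with additional variables [12]. Earlier work meets this difficulty in three ways.

- *The coefficients are restricted.* In [7] the convex hull is described for linked mixing sets that arise in lot-sizing with lost sales and a constant capacity. When the coefficients have few partial sums, dynamic programming gives an exact flow formulation.
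- *A gap is accepted.* In [4] and [5] exponentially many inequalities give an integrality gap of 2 for capacitated lot-sizing and for one covering row, respectively. In [1] the gap $2+\varepsilon$ is reached for one covering row with $N$ variables by a formulation of size $(1/\varepsilon)^{O(1)}N^{O(\log N)}$. In [3] the gap $1+\varepsilon$ is reached for one packing row, with a size that is polynomial for fixed $\varepsilon$.
- *The objective function is perturbed.* In [2] it is shown that binary problems with pseudopolynomial algorithms are solved in polynomial time with high probability under random perturbations. These algorithms read the costs, and do not give a formulation of the feasible set.

A bound on the gap, however small, does not ensure that the relaxation has an integer optimum for any objective function of interest. In this paper we keep the conclusion of [8], namely integer optimal solutions, and remove its hypothesis on the coefficients. For every system with nonnegative integer data we build one relaxation of polynomial size that is exact for all the objective functions whose nearly optimal solutions pass through polynomially many supply levels. The system itself may have exponentially many levels, and the relevant ones may change with the objective function. Randomly perturbed costs satisfy the condition with high probability. To our knowledge no such result has been published, even for one row.

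The relaxation uses additional variables, and its size is a polynomial of high degree. We make no computational claim for it.

Several ingredients are borrowed. We aggregate the states of a dynamic program as in [6], and link the aggregations by consistency equations like those of [14]. Several aggregated flows are also combined in [16]. Comparing numbers through hash values of their leading bits comes from communication complexity [11], and rounding a monotone value function is usual in approximation schemes [9]. The specific steps here are a hash family whose collision bound follows from few linear constraints, and an argument that makes optimal vertices exactly integer.

Section 2 describes the model. Section 3 presents the formulation and a class of inequalities that it implies. Section 4 proves the main theorem and a lower bound on the size. Section 5 applies the theorem to structured and to random costs.

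## 2. Model Description

We use the following notation:

- $V_1,\dots,V_n$ is a partition of $\{1,\dots,N\}$;
- $a_j\ge0$ and $0=b_0\le b_1\le\dots\le b_n$ are integers;
- $W_k(x)=\sum_{h\le k}\sum_{j\in V_h}a_jx_j$ and $\sigma_k(s)=s_1+\dots+s_k$;
- $s\succeq s'$ means that $\sigma_k(s)\ge\sigma_k(s')$ for all $k$;
- $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

The feasible set of the Nested Knapsack System is
$$X=\{(x,s)\in\{0,1\}^N\times\mathbb R^n_+ : W_k(x)+\sigma_k(s)\ge b_k,\ k=1,\dots,n\}.$$
We may assume $a_j\le b_n$, since truncating a larger coefficient does not change $X$. An objective function is a pair $(c,f)\in\mathbb R^N\times\mathbb R^n_+$, and $cx+fs$ is minimized.

### 2.1. Levels and regular objective functions

**Definition 2.1.** Given a binary vector $x$, set $r=0$ and perform the following *scan* for $h=1,\dots,n$:

a) for each $j\in V_h$, in increasing order, replace $r$ by $\min\{r+a_jx_j,\,b_n\}$;

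b) put $\bar s_h(x)=(b_h-r)^+$ and replace $r$ by $\max\{r,b_h\}$.

The values taken by $r$ are the *levels* of $x$, and $\bar s(x)$ is its *shortage vector*.

**Proposition 2.1.** *Let $\bar f_h=\min_{l\le h}f_l$.*

a) *$\sigma_k(\bar s(x))=\max_{0\le l\le k}(b_l-W_l(x))$. Hence, for binary $x$, $(x,s)\in X$ if and only if $s\ge0$ and $s\succeq\bar s(x)$.*

b) *If $(x,s')\in\operatorname{conv}X$, $s\ge0$ and $s\succeq s'$, then $(x,s)\in\operatorname{conv}X$.*

c) *For $s'\ge0$, $\min\{fs: s\ge0,\ s\succeq s'\}=\bar fs'$.*

**Proof:** By induction, the level after row $k$ is $\min\{b_n,W_k(x)+\sigma_k(\bar s(x))\}$, and $\bar s_k(x)=(b_k-W_k(x)-\sigma_{k-1}(\bar s(x)))^+$. This gives (a).

If $s\succeq s'$, we can cover $s'_1,s'_2,\dots$ in turn, using for $s'_h$ the unused parts of $s_1,\dots,s_h$. Thus $s=Ts'+s''$, where $s''\ge0$ and $T$ is nonnegative and upper triangular, with unit column sums. The affine map $(x,t)\mapsto(x,Tt+s'')$ sends $X$ into $X$, which proves (b). Also $fs\ge fTs'\ge\bar fs'$. Equality is reached by moving each $s'_h$ to a cheapest index $l\le h$. □

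The *normalized cost* of a binary vector is
$$\gamma(x)=cx+\bar f\bar s(x)+\sum_jc_j^-\ \ge0,$$
and $\gamma^*$ is its minimum. For $c\ge0$, $\gamma^*$ is simply the optimal value over $X$.

**Definition 2.2.** An objective function is *$(K,\varepsilon)$-regular* if there is $\Theta>0$ such that $\gamma^*\le(1-\varepsilon)\Theta$ and the binary vectors with $\gamma(x)<\Theta$ have altogether at most $K$ distinct levels.

The definition allows exponentially many optimal solutions.

**Example 2.1.** The hypothesis of [8] is $a_j\ge b_n-b_{h-1}$ for all $h$ and all $j\in V_h$. It forces every level into $\{b_0,\dots,b_n\}$. Taking $\Theta$ large, we see that every objective function is then $(n+1,1/2)$-regular.

The row $9x_1+10x_2+s_1\ge10$ violates the hypothesis, and is its own Nested Knapsack Inequality. For $c_1\in[0,\frac12]$, $c_2\in[\frac34,1]$ and $f_1=1$, the fractional point $x=(1,\frac1{10})$, $s_1=0$ costs at most $0.6$, while the integer optimum is $c_2$. Thus perturbing the costs does not by itself restore integrality. □

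### 2.2. The register network

Let $B\ge1$ be the least integer with $R=2^B-1\ge b_n$. A *register* is a vector $z=(z_0,\dots,z_{B-1})\in\mathbb F_2^B$, with value $[z]=\sum_k2^kz_k$. Sums of registers are taken in $\mathbb F_2^B$.

We represent the scan by a layered network $D$. Each arc $e$ has a *guard* $G_e$, which is either $\mathbb F_2^B$ or a set $\{z:z_k=\beta\}$, and a *shift* $\varphi_e\in\mathbb F_2^B$. It can be entered with a register $z\in G_e$, and is left with $z+\varphi_e$. A *run* is a path from the source to the sink that respects the guards when it starts with the register $z^0$ of value $R-b_n$.

The building block is a *branch* of gain $w$, with $|w|\le R$, from a main node $u$ to the next main node $v$. It has three parts.

- **Entry.** An arc with guard $\mathbb F_2^B$ and shift $0$ goes from $u$ to a node $(0,w)$.
- **Addition.** There are nodes $(k,\rho)$ for $0\le k\le B$ and $\rho\in\{\lfloor w/2^k\rfloor,\lfloor w/2^k\rfloor+1\}$. For $k<B$ and $\beta\in\{0,1\}$, an arc with guard $z_k=\beta$ goes from $(k,\rho)$ to $(k+1,\lfloor(\rho+\beta)/2\rfloor)$. It flips bit $k$ if $\rho$ is odd. These arcs preserve $[z]+2^k\rho$, and $\rho\in\{-1,0,1\}$ when $k=B$.
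- **Truncation.** From each node $(B,\rho)$ starts a chain $\langle B,\rho\rangle=(B,\rho),\ \langle B-1,\rho\rangle,\dots,\langle0,\rho\rangle=v$. For each $\beta$, an arc with guard $z_k=\beta$ goes from $\langle k+1,\rho\rangle$ to $\langle k,\rho\rangle$. It sets bit $k$ to $0$, $\beta$ or $1$, according as $\rho=-1$, $0$ or $1$. If $\rho=-1$, the arc has *deficit* $2^k(1-\beta)$, increased by one when $k=0$. All other arcs have deficit zero.

A branch entered with value $t$ is left with value $\min\{R,(t+w)^+\}$, and the deficits met along it add up to $(t+w)^-$.

Between two operations of the scan the register has value $R-b_n+r$. Variable $j$ is represented by two parallel branches, of gains $0$ and $a_j$. Row $h$ is represented by two consecutive branches, of gains $-t_h$ and $t_h$, where $t_h=R-b_n+b_h$. Runs then correspond one to one to binary vectors. Every path from the source to the sink has $H=(N+2n)(2B+1)$ arcs, and $D$ has $m=O((N+n)B)$ arcs.

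For a unit flow $y$ in $D$, let $x_j(y)$ be the flow entering the branch for $x_j=1$. Let $\bar s_h(y)$ be the sum of the deficits in the branches of row $h$, weighted by $y$. For a run these are $x_j$ and $\bar s_h(x)$.

Given $(c,f)$, we define arc costs $\kappa_e\ge0$. The entry arcs for $x_j=1$ and $x_j=0$ cost $c_j^+$ and $c_j^-$. An arc of row $h$ costs $\bar f_h$ times its deficit, and the other arcs are free. Then
$$\kappa y=cx(y)+\bar f\bar s(y)+\sum_jc_j^-.\tag{1}$$

**Proposition 2.2.** *There are functions $\Lambda_v\ge0$ of the register, one for each node, such that:*

a) *$\Lambda_v(z)$ is nonincreasing in $[z]$, and is zero at the sink;*

b) *$\Lambda_u(z)\le\kappa_e+\Lambda_v(z+\varphi_e)$ for every arc $e=(u,v)$ and every $z\in G_e$;*

c) *if some run reaches $v$ with register $z$, then $\Lambda_v(z)$ is the least cost of a completion from $(v,z)$.*

**Proof:** Call a pair $(\langle k,-1\rangle,z)$ *exceptional* if $k\ge1$ and $[z]\ge2^k$. Let $\Lambda$ be zero on the exceptional pairs, and the least cost of a completion on the others. No arc leads from a nonexceptional pair to an exceptional one, so (b) and (c) hold.

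We prove (a) backwards. Suppose it holds at the main node $v$ ending a branch. For an integer $t$, let $\hat\Lambda(t)$ be $\Lambda_v$ at the value $\min\{R,t^+\}$, plus $\bar f_ht^-$ if the branch belongs to row $h$. This function is nonincreasing.

At $(k,\rho)$ we have $\Lambda=\hat\Lambda([z]+2^k\rho)$, and at $\langle k,0\rangle$ we have $\Lambda=\Lambda_v$. At $\langle k,1\rangle$ we evaluate $\Lambda_v$ after setting the $k$ lowest bits to one, which is a monotone operation. At $\langle k,-1\rangle$, $k\geq 1$, we have $\hat\Lambda([z]-2^k)$ for $[z]<2^k$, and zero afterwards. All these functions are nonincreasing, and so is the minimum taken at the preceding main node. □

## 3. The Aggregated Formulation

A flow formulation with a variable for each arc and each register is exact, but exponentially large. In this section we replace the registers by cosets of subspaces of small codimension. A parameter $0<\delta\le1/2$ is fixed throughout.

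### 3.1. Hash maps and pseudomeasures

Let $d\ge16$ be the least integer with $(d/4)^d\ge B/\delta$, and let $q$ be the power of two with $d^2\le q<2d^2$. Either $d=16$ or $(d-1)^{(d-1)/2}<B/\delta$. Hence $q^d\le(B/\delta)^{O(1)}$.

To *compress* a word over $\mathbb F_q$ at a point $\xi\in\mathbb F_q$, cut it into blocks of length $d$, padding the last one with zeros. Then replace each block $\beta=(\beta_0,\dots,\beta_{d-1})$ by the symbol $\beta(\xi)=\sum_i\beta_i\xi^i$.

For a *seed* $\omega\in\mathbb F_q^{2d}$ and a register $z$, we maintain words numbered $0,\dots,d$. Word $0$ is always $z$, and the others are initially empty. At time $t=1,\dots,2d$, simultaneously for all $\ell<d$, the compression of word $\ell$ at $\omega_t$ is appended to word $\ell+1$. Let $h_\omega(z)$ be the final word $d$. Every symbol is an $\mathbb F_2$-linear function of $z$.

The lengths satisfy $L_{t,\ell}\le L_{t-1,\ell}+L_{t-1,\ell-1}/d+1$ for $\ell\ge1$. By induction,
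$$L_{t,\ell}\le B\binom t\ell d^{-\ell}+d\big((1+1/d)^t-1\big).$$
Thus every word has at most $B4^d+7d$ symbols, and $h_\omega(z)$ has at most $B(4/d)^d+(e^2-1)d\le7d$.

We also need to follow a nonzero symbol through the words. A *pattern* is a binary string $p$ of length at most $2d$, no proper prefix of which has $d$ ones. Given a bit position $i$, put a pointer on $z_i$ in word $0$. At time $t\le|p|$, the block containing the pointer produces a symbol $\zeta_t(z)$ of the next word. The pointer moves to that symbol if $p_t=1$, and otherwise stays. The *trace* of $p$ is the linear map $z\mapsto(z_i,\zeta_1(z),\dots,\zeta_{|p|}(z))$. It depends on the seed only through $\omega_1,\dots,\omega_{|p|}$.

For $0\le k\le B$, let $\pi_k$ set the $k$ lowest bits to zero. A subspace is *basic* if it is the kernel of $A\circ\pi_k$, where $A$ is one of the following maps, for any seed:

- a coordinate;
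- a block of one of the words at some time;
- a trace;
- the map $h_\omega$.

Now fix one map $g$ among the $h_\omega$. Let $\mathcal S_g$ consist of the subspaces $S$ and $S\cap\ker g$, where $S$ is an intersection of at most nine basic subspaces. It contains $\mathbb F_2^B$ and is closed under intersection with $\ker g$. Cosets of its members are called *cells*. There are $B^{O(1)}q^{O(d)}$ basic subspaces, each with $q^{O(d)}$ cosets. So there are $(B/\delta)^{O(1)}$ cells, and they can be listed in polynomial time by Gaussian elimination.

**Definition 3.1.** A *pseudomeasure* assigns a number $\lambda(C)\ge0$ to every cell, subject to the following equations. Whenever $S'\subseteq S$ are in $\mathcal S_g$, the number assigned to a coset of $S$ is the sum of those assigned to the cosets of $S'$ contained in it. We write $|\lambda|=\lambda(\mathbb F_2^B)$.

Call a set *measurable* if it is a union of cosets of an intersection of at most three basic subspaces, and define its mass by summation. Any three measurable sets are unions of cosets of a common member of $\mathcal S_g$. Hence the mass is well defined and monotone, and it is additive when a measurable set is split into two measurable parts. The unit mass at a register is a pseudomeasure, and so is any translate of a pseudomeasure.

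Below, $\mathbb E$ denotes the average over all seeds.

**Proposition 3.1.** *For every pseudomeasure $\lambda$, every register $\alpha$ and $0\le k\le i<B$,*
$$\mathbb E\,\lambda\big(\{z: h_\omega\pi_k(z)=h_\omega\pi_k(\alpha),\ z_i\ne\alpha_i\}\big)\le\delta|\lambda|.$$

**Proof:** After a translation we may assume $\alpha=0$. We consider the words of $\pi_k(z)$, with the pointer starting at position $i$. For a pattern $p$, let $C_p$ be the set of registers with $z_i=1$ such that, for each $t\le|p|$, $\zeta_t\ne0$ exactly when $p_t=1$. This set is a union of cosets of the kernel of the trace. On $C_p$ the symbol under the pointer is nonzero.

Call $p$ *good* if it has $d$ ones, and *bad* if it has length $2d$ and fewer than $d$ ones. For any other pattern, $C_p$ is the disjoint union of $C_{p0}$ and $C_{p1}$.

Take a pattern of this last kind, of length $t$, and fix $\omega_1,\dots,\omega_t$. Partition $C_p$ according to the content $\beta$ of the block containing the pointer. The parts are unions of cosets of one intersection of two basic subspaces, and they do not depend on $\omega_{t+1}$. The part with $\beta=0$ is empty, and $C_{p0}$ is the union of the parts with $\beta(\omega_{t+1})=0$.

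A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. So the average of $\lambda(C_{p0})$ over $\omega_{t+1}$ is at most $(d/q)\lambda(C_p)\le\lambda(C_p)/d$. Also $\lambda(C_{p1})\le\lambda(C_p)$. A bad pattern has more than $d$ zeros, and therefore satisfies $\mathbb E\lambda(C_p)\le d^{-d}|\lambda|$.

Let $Y$ be the set in the statement. Repeated splitting shows that $\lambda(Y)$ is the sum of $\lambda(Y\cap C_p)$ over the good and the bad patterns. If $p$ is good, the pointer is in word $d$, so $Y\cap C_p=\emptyset$. There are at most $4^d$ bad patterns, and hence $\mathbb E\lambda(Y)\le(4/d)^d|\lambda|\le\delta|\lambda|$. □

An *interval of order $k$* is a set $I=\alpha+\ker\pi_k$. Its members have $2^k$ consecutive values. Most intervals are not cells, and we give them the substitute mass
$$\mu_\lambda(I)=\mathbb E\,\lambda(\alpha+S_{\omega,k}),\qquad S_{\omega,k}=\ker(h_\omega\pi_k)\cap\ker(g\pi_k).$$
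This number does not depend on the choice of $\alpha\in I$. It is linear in $\lambda$, it commutes with translations, and $\mu_\lambda(\mathbb F_2^B)=|\lambda|$.

**Proposition 3.2.** *The following properties hold.*

a) *If $I_0$ and $I_1$ are the halves of $I$, then $0\le\mu_\lambda(I_0)+\mu_\lambda(I_1)-\mu_\lambda(I)\le2\delta|\lambda|$.*

b) *If $\lambda(\{z_i\ne\beta\})=0$ and $I$ does not meet $\{z_i=\beta\}$, then $\mu_\lambda(I)\le\delta|\lambda|$.*

c) *$\mu_\lambda(\{z\})\le\lambda(z+\ker g)$.*

**Proof:** Let $I$ have order $k+1$, and take $\alpha$ in the half where bit $k$ equals $\beta$. If $z_k=\beta$, then $\pi_{k+1}(z+\alpha)=\pi_k(z+\alpha)$. So $\alpha+S_{\omega,k+1}$ and $\alpha+S_{\omega,k}$ have the same intersection with $\{z_k=\beta\}$. By Proposition 3.1, the rest of $\alpha+S_{\omega,k}$ has average mass at most $\delta|\lambda|$. Summing over $\beta$ gives (a).

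In (b), the order $k$ of $I$ is at most $i$, and $\alpha_i\ne\beta$ for $\alpha\in I$. The part of $\alpha+S_{\omega,k}$ with $z_i=\alpha_i$ has mass zero, and Proposition 3.1 bounds the other part. Finally, (c) follows from $S_{\omega,0}\subseteq\ker g$. □

### 3.2. The linear program

The polytope $P_g$ has a pseudomeasure $\lambda_e$ for each arc $e$ of $D$. Put $y_e=|\lambda_e|$ and $\lambda_e^+(C)=\lambda_e(C+\varphi_e)$. The remaining constraints are of three types.

- **Guard Constraints:** if $G_e=\{z_k=\beta\}$, then $\lambda_e(\{z_k\ne\beta\})=0$.
- **Source Constraints:** the sum of $\lambda_e$ over the arcs leaving the source is the unit mass at $z^0$.
- **Conservation Constraints:** at every node other than the source and the sink, the sum of $\lambda_e^+$ over the entering arcs equals the sum of $\lambda_e$ over the leaving arcs, cell by cell.

Thus $P_g$ is defined by equations and nonnegativity constraints. The vector $y$ is a unit flow, so $\sum_ey_e=H$. A run gives a point of $P_g$ by placing on each of its arcs the unit mass at the entering register.

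We define
$$Q_g=\{(x,s): s\ge0,\ x=x(y),\ s\succeq\bar s(y)\text{ for some }\lambda\in P_g\},\qquad Q=\bigcap_gQ_g,\tag{2}$$
where $g$ ranges over the $q^{2d}$ maps $h_\omega$. By Proposition 2.1(a), $\operatorname{conv}X\subseteq Q$. The formulation (2) can be written down in time polynomial in $m$, $B$ and $1/\delta$.

### 3.3. Valid inequalities from step functions

A function of the register has a *jump* at an integer $t$ if it differs at the registers of values $t-1$ and $t$. The next proposition shows that $P_g$ nearly respects every dual solution with few jumps.

**Proposition 3.3.** *For each node $v$, let $U_v:\mathbb F_2^B\to[0,1]$ have at most $J\geq 1$ jumps, with $U(z^0)=1$ at the source and $U\equiv0$ at the sink. Let $\kappa'_e\ge0$ and $\theta\ge0$, and let each $Z_e$ be a set of at most $J$ registers. Suppose that*
$$U_u(z)\le\kappa'_e+\theta\,\mathbf 1[z\in Z_e]+U_v(z+\varphi_e)\quad\text{for all }e=(u,v),\ z\in G_e.\tag{3}$$
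*Then every point of $P_g$ satisfies*
$$\kappa'y+\theta\sum_e\sum_{z\in Z_e}\lambda_e(z+\ker g)\ge1-16\,\delta HJB.$$

**Proof:** Starting from $\mathbb F_2^B$, halve every interval on which $U_v$ is not constant. A jump is interior to at most one interval of each positive order, so at most $JB$ splits occur. Let $\mathcal P_v$ be the resulting partition, and define the linear function
$$\Phi_v(\lambda)=\sum_{I\in\mathcal P_v}U_v(I)\mu_\lambda(I).$$

Fix $e=(u,v)$ and write $\mu=\mu_{\lambda_e}$. Let $\mathcal R$ be the coarsest partition into intervals that refines $\mathcal P_u$ and $\mathcal P_v+\varphi_e$ and has the members of $Z_e$ as singletons. It is obtained by at most $t=3JB$ splits. Proposition 3.2(a) gives
$$\Phi_u(\lambda_e)\le\sum_{I\in\mathcal R}U_u(I)\mu(I),\qquad \sum_{I\in\mathcal R}\mu(I)\le(1+2t\delta)y_e,$$
$$\sum_{I\in\mathcal R}U_v(I+\varphi_e)\mu(I)\le\Phi_v(\lambda_e^+)+2t\delta y_e.$$

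If $I$ meets $G_e$, then by (3)
$$U_u(I)-U_v(I+\varphi_e)\le\min\{\kappa'_e,1\}+\theta\,\mathbf 1[I\subseteq Z_e].$$
Otherwise the difference is at most one, and $\mu(I)\le\delta y_e$ by Proposition 3.2(b). There are at most $t+1$ intervals. Using also Proposition 3.2(c), we obtain
$$\Phi_u(\lambda_e)-\Phi_v(\lambda_e^+)\le\kappa'_ey_e+\theta\sum_{z\in Z_e}\lambda_e(z+\ker g)+(5t+1)\delta y_e.$$

We now sum over the arcs. On the left the intermediate nodes cancel, and the sink contributes zero. The source contributes at least one, because under the unit mass at $z^0$ the interval containing $z^0$ has substitute mass one. The result follows from $5t+1\le16JB$ and $\sum_ey_e=H$. □

## 4. Integer Optimal Solutions

The inequalities of Section 3.3 contain an error term. We now show that for a regular objective function the optimal solutions of the relaxation are nevertheless exact.

**Theorem 4.1.** *Let a Nested Knapsack System with nonnegative integer data, an integer $K\ge1$ and a rational $0<\varepsilon<1$ be given. In time polynomial in the encoding length of the input, $K$ and $1/\varepsilon$, one can construct an extended formulation of a polyhedron $Q\supseteq\operatorname{conv}X$ with the following property. For every $(K,\varepsilon)$-regular objective function, $Q$ and $\operatorname{conv}X$ have the same optimal face. In particular, every optimal vertex of $Q$ has binary $x$.*

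**Proof:** We take the formulation (2) with
$$M=\lceil5mKH^2/\varepsilon\rceil,\qquad J=M+2K,\qquad\delta=\frac1{16MJB}.$$
Consider a regular objective function, scaled so that $\Theta=1$. Call a run *cheap* if its cost is less than one. Let $Z_v$ be the set of registers with which cheap runs visit node $v$, and let $Z_e$ be the set of registers with which they enter arc $e$.

Between two operations of the scan, the register is determined by the level. At a node inside an operation, it is determined by the node and by the level before that operation. Hence $|Z_v|\le K$. For $e=(u,v)$ we also have
$$Z_e\subseteq Z_u\cap G_e,\qquad Z_e+\varphi_e\subseteq Z_v.\tag{4}$$

*Step 1: choice of $g$.* By Proposition 3.1, applied to a unit mass, two distinct registers have the same image under at most a fraction $\delta$ of the maps $h_\omega$. The sets $Z_v$ contain altogether at most $mK^2<1/\delta$ pairs. We can therefore fix a map $g$ that is injective on every $Z_v$.

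Let $\lambda$ be a vertex of $P_g$ minimizing $\kappa y$. Then $\kappa y\le\gamma^*$. We shall prove that $\lambda$ is the point of a run.

For $S\in\mathcal S_g$, let $D/S$ be the network whose nodes are the pairs $(v,C)$, with $C$ a coset of $S$. For $e=(u,v)$, it has an arc $(e,C)$ from $(u,C)$ to $(v,C+\varphi_e)$. The numbers $\lambda_e(C)$ form a unit flow in $D/S$, from the source with coset $z^0+S$ to the copies of the sink.

Call an arc of $D/\ker g$ *marked* if it is $(e,z+\ker g)$ for some $z\in Z_e$. There are at most $mK$ marked arcs. By injectivity, the total flow on the unmarked arcs is
$$\tau=H-\sum_e\sum_{z\in Z_e}\lambda_e(z+\ker g).$$

*Step 2: little flow is unmarked.* Put $\theta=(1-\gamma^*)/H\ge\varepsilon/H$. Let the *modified cost* of entering $e$ with register $z$ be $\kappa_e+\theta\mathbf 1[z\in Z_e]$. A cheap run has modified cost at least $\gamma^*+\theta H=1$, and any other run already costs at least one.

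Let $F_v(z)$ be the least modified cost of reaching $v$ with register $z$, or $+\infty$ if this is impossible. Define
$$\tilde U_v(z)=\min\big\{1,\ \max\{\Lambda_v(z),\,1-F_v(z)\}\big\}.$$
Both $\Lambda$ and $1-F$ satisfy (3) with $\kappa'=\kappa$, and hence so does $\tilde U$. Moreover $\tilde U(z^0)=1$ at the source, and $\tilde U\equiv0$ at the sink.

If $1-F_v(z)>\Lambda_v(z)$, then Proposition 2.2(c) gives a cheap run through $(v,z)$. Thus $\tilde U_v$ agrees outside $Z_v$ with the monotone function $\min\{1,\Lambda_v\}$. Round $\tilde U_v$ down to multiples of $1/M$. The rounded functions have at most $M+2K=J$ jumps, and satisfy (3) with $\kappa'_e=\kappa_e+1/M$. Proposition 3.3 yields
$$\kappa y+\theta(H-\tau)\ge1-2H/M.$$
Since $\kappa y+\theta H\le1$, we get $\tau\le2H^2/(\varepsilon M)$. By the choice of $M$,
$$(mK+1)\tau<1.\tag{5}$$

*Step 3: marked paths are runs.* Consider a path of marked arcs in $D/\ker g$, from the source with coset $z^0+\ker g$ to a copy of the sink. Follow it with an actual register, starting from $z^0$.

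Suppose that the register $z$ at node $u$ lies in $Z_u$, and that the next arc is $(e,z+\ker g)$. This arc is marked, so some $z'\in Z_e\subseteq Z_u$ has $g(z')=g(z)$. Injectivity gives $z'=z$. By (4), the guard holds and the next register lies in the set $Z$ of the next node. By induction the path is a run, and its register on each arc $(e,C)$ is the unique member of $Z_e\cap C$.

*Step 4: a run inside the support of $\lambda$.* Delete from $D/\ker g$ the unmarked arcs, and the marked arcs with flow at most $\tau$. By (5), the deleted arcs carry a total flow less than one. So there remains a path of marked arcs, each with flow greater than $\tau$. By Step 3 it is a run $\Pi$.

Suppose that $\Pi$ enters $e$ with register $z$. We claim that
$$\lambda_e(z+S)>0\quad\text{for every }S\in\mathcal S_g.\tag{6}$$
Put $S'=S\cap\ker g$, which belongs to $\mathcal S_g$, and decompose the flow in $D/S'$ into weighted paths. Their images give a decomposition of the flow in $D/\ker g$. The paths whose image has an unmarked arc weigh at most $\tau$ in total. Those whose image contains $(e,z+\ker g)$ weigh more than $\tau$.

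Hence some path of positive weight has an image that contains this arc and is entirely marked. By Step 3, the sum of $z^0$ and of the shifts preceding $e$ on this path is $z$. The path therefore uses the arc $(e,z+S')$ of $D/S'$. Consequently $\lambda_e(z+S)\ge\lambda_e(z+S')>0$, which is (6).

*Step 5: conclusion.* Let $\lambda^\Pi\in P_g$ be the point of $\Pi$. By (6), its support is contained in that of $\lambda$. As $P_g$ is given by equations and nonnegativity constraints, both points $\lambda\pm t(\lambda^\Pi-\lambda)$ belong to $P_g$ for small $t>0$. Since $\lambda$ is a vertex, $\lambda=\lambda^\Pi$.

Thus the minimum of $\kappa y$ over $P_g$ is $\gamma^*$, and every minimizer is a convex combination of runs. Take $(x,s)\in Q\subseteq Q_g$, with an associated point of $P_g$. By Proposition 2.1(c) and (1),
$$cx+fs+\sum_jc_j^-\ge\kappa y\ge\gamma^*.$$
So the optimal values over $Q$ and $X$ agree. If $(x,s)$ is optimal, then $\kappa y=\gamma^*$, and hence $(x,\bar s(y))\in\operatorname{conv}X$. Proposition 2.1(b) gives $(x,s)\in\operatorname{conv}X$. □

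The bound given by $Q$ remains good when the objective function is not regular. If $\gamma^*>0$, scale the costs so that $\gamma^*=1$, and apply Proposition 3.3 to $\min\{1,\Lambda_v\}$, rounded as above, with $\theta=0$. This gives $\kappa y\ge1-2H/M\ge1-\varepsilon$. For $c\ge0$, the minimum over $Q$ is therefore always at least $1-\varepsilon$ times the minimum over $X$.

### 4.1. Lower bounds on the size

We use the following result, due to Rothvoss [13] and to Braun and Pokutta, in the form stated in [15, Theorem 1.1]. If $P$ is the matching polytope of the complete graph on $t$ nodes, every extended formulation of a polytope between $P$ and $(1+2/t)P$ has $2^{\Omega(t)}$ inequalities. The encoding by digits used below is in the spirit of [12].

**Proposition 4.2.** *For every even $t\ge4$ there is a system with one row, $N=\binom t2$ and $b_1=2^{O(t)}$, with the following property. Any extended formulation of a polyhedron $Q\supseteq X$ that gives the exact optimal value for all $(K,\varepsilon)$-regular objective functions has $2^{\Omega(t)}$ inequalities, in each of these cases:*

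a) *$K=N+2$ and $\varepsilon=1/(6N^2t(b_1+1))$;*

b) *$K=b_1+1$ and $\varepsilon=1/2$.*

*Hence the size in Theorem 4.1 cannot be subpolynomial in $1/\varepsilon$, or in $K$, while remaining polynomial in the other parameters.*

**Proof:** Index the variables by the edges of the complete graph on $\{0,\dots,t-1\}$. Put $a_{uv}=t2^t+2^u+2^v$ and $b_1=t^22^{t-1}+2^t-1$. A binary vector satisfies $ax=b_1$ exactly when it has $t/2$ edges and the $t$ powers of two given by their ends sum to $2^t-1$. These powers must then be distinct. So the solutions of $ax=b_1$ are the perfect matchings.

Let $O$ be a set of nodes of odd cardinality, and let $\chi$ be the incidence vector of its cut. By the isolation lemma [10], there are weights $w_j\in\{1,\dots,2N\}$ for which a unique matching is lightest among the perfect matchings with $\chi x=1$. Take $c=3a+\chi+w/(2N^2t)$ and $f_1=6$. Then
$$\gamma(x)=3b_1+3|ax-b_1|+\chi x+\frac{wx}{2N^2t},$$
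and the last term is at most $1/t$. The isolated matching is optimal, and every other binary vector costs at least $1/(2N^2t)$ more. As $\gamma^*\le3b_1+2$, the objective function is regular in case (a). In case (b) all objective functions are regular.

Intersect $Q$ with $s_1=0$, $x\ge0$ and the degree equations. The resulting polytope contains all perfect matchings, and its points satisfy $ax=b_1$. By exactness they satisfy $\chi x\ge1-1/t$ for every odd set $O$. For $|O|\ge3$, the sum of $x$ over the edges inside $O$ is then at most $(|O|-1+1/t)/2\le(1+1/t)(|O|-1)/2$.

By Edmonds' description of $P$, the nonnegative vectors dominated by points of this polytope form a set between $P$ and $(1+1/t)P$. We have added only $O(N)$ inequalities, so the quoted bound applies. □

## 5. Applications

### 5.1. Few ship sizes

If all binary vectors together have at most $K$ levels, every objective function is regular, and Theorem 4.1 gives $Q=\operatorname{conv}X$. By Example 2.1, this includes the case of [8], although in an extended space. For such systems an exact formulation also follows directly from dynamic programming.

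In the next statement the system is arbitrary, and only the inexpensive deliveries are restricted. One may think of a regular fleet with few ship sizes, supplemented by costly spot ships of any size.

**Corollary 5.1.** *Fix positive integers $p_1$ and $p_2$. Every Nested Knapsack System with nonnegative integer data has a relaxation of polynomial size with the same optimal face as $\operatorname{conv}X$ for all $(c,f)\ge0$ such that $\gamma^*>0$ and the variables with $c_j<\gamma^*/p_2$ have at most $p_1$ distinct coefficients $a_j$.*

**Proof:** Take $\varepsilon=1/(p_2+1)$ and $\Theta=(p_2+1)\gamma^*/p_2$. A vector of cost less than $\Theta$ uses at most $p_2$ variables with $c_j\ge\gamma^*/p_2$. Each of its levels is some $b_h$ plus the sum of the coefficients of some of the variables that it uses. Altogether there are at most $K=(n+1)(N+1)^{p_1+p_2}$ such numbers. □

The same relaxation serves for every choice of the inexpensive variables.

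### 5.2. Random delivery costs

**Theorem 5.2.** *Let a Nested Knapsack System with nonnegative integer data and rationals $\psi\ge1$ and $0<\eta<1$ be given. In time polynomial in the encoding length of the input, $\psi$ and $1/\eta$, one can construct an extended formulation of a polyhedron $\hat Q\supseteq\operatorname{conv}X$ with the following property. Fix any $f\ge0$, and let $c_1,\dots,c_N$ be independent, with any densities on $[-1,1]$ that are bounded by $\psi$. Then, with probability at least $1-\eta$, every minimizer of $cx+fs$ over $\hat Q$ belongs to $X$.*

**Proof:** We first remove the shortage that cannot be avoided. Let $u=\bar s(\mathbf 1)$. At every moment of the scan the level is nondecreasing in $x$, so $\bar s(x)\ge u$. Since $u_k\le b_k-b_{k-1}$, the numbers $b'_k=b_k-\sigma_k(u)$ are nondecreasing. They define a system $X'$, with shortage vectors $\bar s'(x)$.

We claim that $\bar s'(x)=\bar s(x)-u$. For $l\le k$,
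$$\sigma_k(\bar s(x)-u)\ge\sigma_l(\bar s(x)-u)\ge b'_l-W_l(x).$$
If $l$ attains the maximum in Proposition 2.1(a), then also
$$\sigma_k(\bar s(x)-u)=b_l-W_l(x)-\sigma_k(u)\le b'_l-W_l(x).$$
Proposition 2.1(a), applied to $X'$, proves the claim.

Put $\Delta=\eta/(2N\psi)$. Let $Q'$ be given by Theorem 4.1 for $X'$, with $K=N+n+1$ and $\varepsilon=\Delta/(N+\Delta)$. Define
$$\hat Q=\{(x,s): s\ge0,\ s\succeq u+s'\text{ for some }(x,s')\in Q'\}.$$
This polyhedron contains $X$. By Proposition 2.1(c), every minimizer of $(c,f)$ over $\hat Q$ comes from a minimizer $(x,s')$ of $(c,\bar f)$ over $Q'$. Let $\gamma$ now denote the normalized cost in $X'$. As $\bar s'(\mathbf 1)=0$, we have $\gamma^*\le N$.

We next use the isolation argument of [10] and [2]. Fix all the costs except $c_j$. The least cost with $x_j=1$ minus the least cost with $x_j=0$ is $c_j$ plus a constant. It lies in $[-\Delta,\Delta]$ with probability at most $2\psi\Delta$.

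With probability at least $1-\eta$ this happens for no $j$. Then there is a unique optimal binary vector $x^*$, and every other one costs more than $\gamma^*+\Delta$. Since $x^*$ has at most $K$ levels, $(c,\bar f)$ is $(K,\varepsilon)$-regular with $\Theta=\gamma^*+\Delta$.

By Theorem 4.1, $(x,s')$ is optimal over $\operatorname{conv}X'$. Hence $x=x^*$ and $s'\succeq\bar s'(x^*)$. It follows that $s\succeq\bar s(x^*)$, and so $(x,s)\in X$. □

**Example 5.1.** Let the ship sizes, the demands and the shortage costs be arbitrary, and let the nominal delivery costs be any numbers in $[0,\frac12]$. Add to each delivery cost an independent term, uniform on $[0,\frac1{2N}]$. With $\psi=2N$ and $\eta=1/(N+1)$, Theorem 5.2 gives a linear program of polynomial size that is written before any cost is known. With probability at least $N/(N+1)$, its optimal solutions solve the mixed integer problem without branching or rounding. □
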